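# A geometric algorithm to solve the capacitated lot-sizing problem with non-decreasing capacities and postponable full lots in $O(T^{3/2}\log^2 T)$ time

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the $T$-period capacitated lot-sizing problem with setup costs and linear production and holding costs. Chung and Lin (1988) and Van den Heuvel and Wagelmans (2003) solve it in $O(T^2)$ time if setup and production costs are non-increasing and capacities are non-decreasing. We keep the assumption on capacities and replace both assumptions on costs by a weaker one: postponing a lot that fills the capacity of its period never makes it more expensive, holding costs included. We solve this larger class in $O(T^{3/2}\log^2T)$ time. If the unit costs are also non-speculative, as they are in the classical case, $O(T\log T)$ time suffices. The latter bound is optimal in the algebraic computation tree model, even if costs and capacities are constant over time.

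*Keywords:* Production; Capacitated lot-sizing problem; Dynamic programming; Computational complexity

## 1 Introduction

The subject of this paper is the single-item capacitated lot-sizing problem (CLSP). Given demands must be met in $T$ periods without backlogging. At most $c_t$ units can be produced in period $t$, at a setup cost $K_t$ and a unit cost $p_t$. Every unit left at the end of the period costs $h_t$.

Bitran and Yanasse (1982) classify instances by the behavior over time of setup costs, holding costs, production costs and capacities, in this order. Each can be zero (Z), constant (C), non-increasing (NI), non-decreasing (ND) or general (G). They solve the NI/G/NI/ND problem in $O(T^4)$ time. They also show that ND/Z/Z/ND, C/Z/ND/ND and C/Z/NI/NI are NP-hard, so none of the three monotonicity assumptions can simply be omitted.

Chung and Lin (1988) solve NI/G/NI/ND in $O(T^2)$ time. Van den Heuvel and Wagelmans (2003, Theorem 7; 2006) obtain the same bound with a geometric algorithm based on Chen et al. (1994). Their algorithm behaves almost linearly in experiments, but it is quadratic in the worst case. Pochet and Wolsey (2010) give a compact linear program for non-decreasing capacities, non-increasing setup costs and *non-speculative* unit costs, that is, $p_{t+1}\le p_t+h_t$. To our knowledge, $O(T^2)$ is the best published bound for NI/G/NI/ND, and it is the bound quoted by Mehiri et al. (2026). For constant capacity, Van Hoesel and Wagelmans (1996) handle general costs in $O(T^3)$ time, and Feng et al. (2011) report an $O(T\log T)$ algorithm for a model with non-increasing setup costs and convex inventory costs.

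We consider instances that satisfy the *full-lot condition*

$$c_i\le c_j\quad\text{and}\quad K_j+p_jc_i\le K_i+(p_i+h_i+\dots+h_{j-1})\,c_i\qquad\text{for all } i<j. \tag{FL}$$

Every NI/G/NI/ND instance satisfies (FL), but (FL) also allows setup and production costs to rise and fall, and it allows speculative motives. For example, an instance with non-decreasing capacities, constant costs and a positive holding cost still satisfies (FL) after any sufficiently small change of its costs.

Our main result is that the CLSP under (FL) can be solved in $O(T^{3/2}\log^2T)$ time (Theorem 8). This improves both the assumptions and the running time in the theorem of Van den Heuvel and Wagelmans. We know of no earlier polynomial algorithm for this class. The earlier algorithms rest on the property that production is zero or at capacity whenever the entering inventory is positive, and this property fails under (FL). If the cost inequality in (FL) is relaxed by any factor $1+\varepsilon$, the problem becomes NP-hard (Proposition 16).

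If (FL) holds and unit costs are non-speculative, we reduce the time to $O(T\log T)$. In this case we can also add non-decreasing piecewise linear storage costs with $N$ pieces in total, and the time is then $O(N\log T)$ (Theorem 11). Finally, algebraic computation trees need $\Omega(T\log T)$ steps already for C/C/Z/C (Theorem 13). In that model the complexity of NI/G/NI/ND is therefore $\Theta(T\log T)$. Throughout, arithmetic operations and comparisons take unit time.

Section 2 derives a backward recursion and section 3 evaluates it in subquadratic time. Section 4 treats non-speculative costs, section 5 contains the lower bound and section 6 concludes.

## 2 Backward recursion under the full-lot condition

### 2.1 Problem description

Let $d_t$, $x_t$ and $I_t$ be the demand, the production and the ending inventory of period $t$, and let $D_t=d_1+\dots+d_t$. All data are non-negative and capacities are positive. With $\delta(0)=0$ and $\delta(x)=1$ for $x>0$, the problem is

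$$\begin{aligned}\min\quad&\sum_{t=1}^T\big(K_t\delta(x_t)+p_tx_t+h_tI_t\big)\\ \text{s.t.}\quad&I_t=I_{t-1}+x_t-d_t,\quad 0\le x_t\le c_t,\quad I_t\ge0\qquad t=1,\dots,T,\\&I_0=I_T=0.\end{aligned}$$

We apply two standard linear-time transformations (see Bitran and Yanasse (1982) and Chen et al. (1994)). First, let $r_T=0$ and $r_{t-1}=\max\{0,r_t+d_t-c_t\}$. Every feasible plan has $I_t\ge r_t$, so the instance is infeasible if $r_0>0$. Otherwise $I_t-r_t$ is the inventory of the same plan under the demands $\min\{c_t,d_t+r_t\}$. We may therefore assume that $d_t\le c_t$.

Second, let $q_t=p_t+h_t+\dots+h_T$ and $P_t(x)=K_t+q_tx$. Up to a constant, a plan costs the sum of $P_t(x_t)$ over its production periods. In sections 2–4 we assume (FL), whose cost inequality now reads $P_j(c_i)\le P_i(c_i)$. For $f\le\tau$ it implies

$$P_\tau(x)\le P_f(x)\qquad\text{whenever}\qquad(q_f-q_\tau)(x-c_f)\ge0. \tag{1}$$

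A period is *idle* if $x_t=0$, *full* if $x_t=c_t$ and *fractional* otherwise. Inventory does not decrease in a full period. The *canonical plan* is the lexicographically smallest optimal vector $(x_1,\dots,x_T)$. It exists because the feasible set is compact and the cost is lower semicontinuous. Part (a) of the next lemma goes back to Florian and Klein (1971).

**Lemma 1** *The canonical plan has the following properties.*

*(a) If $i<j$ are both fractional, then $I_t=0$ for some $i\le t<j$.*

*(b) If $i$ is full and $I_i\ge c_i$, then there is a first period $f>i$ that is not full. It is fractional, and*
$$I_t\ge c_i\ \ (i\le t<f),\qquad x_f>c_f-c_i,\qquad I_f<c_i.$$

**Proof** (a) Otherwise a small amount can be shifted between $i$ and $j$ in either direction. Optimality gives $q_i=q_j$, so a shift towards $j$ yields a lexicographically smaller optimal plan.

(b) There is no $j>i$ with $x_j+c_i\le c_j$ and $I_t\ge c_i$ for $i\le t<j$. Indeed, moving the lot of $i$ to such a $j$ would save $P_i(c_i)$ and cost at most $P_j(c_i)$. Since $I_T=0$, period $f$ exists, and $I_t\ge c_i$ for $i\le t<f$. Hence $x_f>c_f-c_i\ge0$. If $I_f\ge c_i$, the same argument shows that the next period that is not full is again fractional. This contradicts (a). $\square$

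### 2.2 The backward recursion

Consider the rule that produces only when necessary, and then at capacity. It maps an entering stock $s\in[0,c_t)$ to

$$R_t(s)=\begin{cases}s-d_t&\text{if } s\ge d_t\quad\text{(idle)},\\ s+c_t-d_t&\text{if } s<d_t\quad\text{(full)}.\end{cases}$$

This map is a bijection of $[0,c_t)$. Any idle or full period with $I_{t-1},I_t\in[0,c_t)$ follows the rule.

We use the rule in both directions. Going forward, *track $u$* starts with $I_u=0$ and follows the rule. We write $a_u(t)$ for its stock at the end of period $t\ge u$, and $A_u(t)$ for its cost in periods $u+1,\dots,t$.

Going backward, let $F(u)$ be the minimum cost of periods $u+1,\dots,T$ given $I_u=0$, with $F(T)=0$. We define sets $W_t$ of points $(s,w)$, where $s$ is a stock and $w$ a cost. Let $W_T=\{(0,0)\}$ and obtain $W_{t-1}$ from $W_t$ as follows.

1. Discard the points with $s\ge c_t$.
2. Move every other point to $(s+d_t,w)$ if $s<c_t-d_t$, and to $(s+d_t-c_t,\;w+P_t(c_t))$ otherwise. This applies $R_t^{-1}$ to the stock.
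3. Insert $(0,F(t-1))$, replacing any point with stock $0$.

A point $(s,w)\in W_t$ represents a plan of cost $w$ for periods $t+1,\dots,T$ with $I_t=s$. If the point was first inserted into $W_v$, this plan follows the rule up to period $v$ and is optimal afterwards. These plans correspond to the candidate subplans of Chung and Lin (1988). The restriction to a window of one capacity is taken from Van den Heuvel and Wagelmans (2003). The stocks in $W_t$ are distinct and independent of the costs, and only $T+1$ points are ever inserted.

We now connect tracks to points. Let $u<f$, and suppose that track $u$ has a first full period $j\ge f$. A *switch* for $(u,f)$ consists of a period $\tau$ and a point $(s,w)\in W_\tau$ as in the following table, where $y=s-a_u(\tau)$.

| Type | Requirements | $\tau$ | Admissible points | $g(y)$ |
|---|---|---|---|---|
| 1 | $q_f\ge q_\tau$ | $j$ | $y\le0$ | $P_f(c_\tau+y)-P_\tau(c_\tau)$ |
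| 2 | $f<j$ and $q_f\ge q_\tau$ | $j-1$ | $0<y\le c_\tau$ | $P_f(y)$ |
| 3 | $f=j$, and the track has a last idle period $i<f$ | $f$ | $y>0$ and $s<c_i$ | $P_i(c_i)-q_f(c_i-y)$ |

The *value* of the switch is

$$A_u(\tau)+g(y)+w. \tag{2}$$

Its *lot* is $x=c_\tau+y$ for type 1 and $x=y$ for type 2. For these two types $0<x\le c_\tau$, the track is idle in $f,\dots,\tau-1$, and

$$s=a_u(\tau-1)+x-d_\tau,\qquad\text{value}=A_u(\tau-1)+P_f(x)+w. \tag{3}$$

A switch is *proper* if it is of type 3 or has $x\le c_f$. We admit improper switches because the set of admissible points then does not depend on $c_f$, which is needed in section 3.

**Lemma 2** *Every switch yields a feasible plan for periods $u+1,\dots,T$ with $I_u=0$ and cost at most (2). For type 3 this holds for every point of $W_f$ with $0<y\le c_i$.*

**Proof** For types 1 and 2, follow the track through period $\tau-1$. Add the lot $x$ in period $f$ if $x\le c_f$, and in period $\tau$ otherwise. By (1) it costs at most $P_f(x)$, and by (3) we get $I_\tau=s$. For type 3, follow the track through period $f$, add a full lot in period $i$ and reduce the lot of period $f$ by $c_i-y$. In all cases continue with the plan of $(s,w)$. $\square$

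**Proposition 3** *Let $u<T$. Either $F(u)$ is the value of a proper switch for some pair $(u,f)$, or $d_{u+1}=0$ and $F(u)=F(u+1)$.*

**Proof** Take the canonical plan of the instance formed by periods $u+1,\dots,T$. Let $v>u$ be the first period with $I_v=0$, and let $w_t$ be the cost of the plan after period $t$. Then $w_v=F(v)$.

Suppose that $u\le t\le v$ and that none of $t+1,\dots,v$ is fractional. By Lemma 1(b), every full period $i$ among these has $I_i<c_i$. If moreover $t=v$ or $I_t<c_{t+1}$, induction gives $I_i<c_i$ for all $t<i\le v$. These periods then follow the rule, and for $t>u$ we obtain

$$(I_t,w_t)\in W_t. \tag{4}$$

If none of $u+1,\dots,v$ is fractional, the plan thus follows track $u$ up to $v$. If one of these periods is full, we take it as $f$ and use a type 1 switch with $y=0$. Otherwise $d_{u+1}=0$, $v=u+1$ and $F(u)=F(u+1)$.

By Lemma 1(a), it remains to treat a single fractional period $f\le v$. We distinguish three cases. In each of them (4) applies with $t=\tau$, and the point of the switch is $(I_\tau,w_\tau)$.

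*Case 1: the plan agrees with the track before $f$, and the track is full in $f$.* Then $I_f<a_u(f)$. This is a type 1 switch with $\tau=f$ and lot $x_f$, and its value is $F(u)$.

*Case 2: the plan agrees with the track before $f$, and the track is idle in $f$.* Then $I_f=a_u(f)+x_f$. As long as the track stays idle in periods $t>f$, so does the plan, because a full lot would give $I_t\ge c_t$. During this time $I_t=a_u(t)+x_f>0$. Hence $j$ exists and $f<j\le v$.

If $x_j=0$, then $I_j=a_u(j)-c_j+x_f<a_u(j)$, and we use type 1 with $\tau=j$. If $x_j=c_j$, then $I_{j-1}\le I_j<c_j$, and we use type 2 with $\tau=j-1$. Either way the lot is $x_f$, and the value is $F(u)$ by (3). If $\tau>f$, this lot could feasibly be moved to the idle period $\tau$. By (1) the move would not increase the cost if $q_f<q_\tau$. Since the plan is canonical, $q_f\ge q_\tau$.

*Case 3: the plan first differs from the track in a period $i<f$.* The track produces only when necessary, so in period $i$ the track is idle and the plan is full. Thus $I_i\ge c_i$. By Lemma 1(b), periods $i+1,\dots,f-1$ are full, $I_f<c_i$, and $y=x_f+c_i-c_f$ is positive.

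Make period $i$ idle and period $f$ full. From period $i$ to period $f$ the resulting stock is non-decreasing, from $a_u(i)$ to $I_f-y<c_i$. The modified plan therefore follows the rule, so it is the track. This gives a type 3 switch of value $A_u(f)+P_i(c_i)-q_f(c_f-x_f)+w_f=F(u)$. $\square$

### 2.3 Numerical example

Let $d=(4,0,7)$, $c=(10,10,12)$, $K=(20,2,15)$, $p=(1,2,0)$ and $h=0$. Neither $K$ nor $p$ is monotone. Condition (FL) holds, since ten units cost 30, 22 and 15 in the three periods.

We find $F(2)=F(1)=15$ and $W_2=W_1=\{(0,15),(7,0)\}$. Track 0 is full in periods 1 and 3, with stocks $6,6,11$ and cumulative costs $30,30,45$. The best switches for $f=1,2,3$ have values 39, 34 and 45. Hence $F(0)=34$. The unique optimal plan is $x=(10,1,0)$. It has a fractional lot in period 2 although six units are in stock, so it is not among the plans that the NI/G/NI/ND algorithms examine.

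## 3 An $O(T^{3/2}\log^2T)$ algorithm under the full-lot condition

### 3.1 The algorithm

We use two tools from Appendix A. Lemma 14 stores all sets $W_t$ and answers a *query* in $O(\log^2T)$ time. A query minimizes $w+qs$, for a given $q$, over the points of one set with $s$ in a given interval. Since $g$ has slope $q_f$, one query finds the best switch of a given type for $(u,f)$. Lemma 15 evaluates lower envelopes at many arguments at once.

There are quadratically many pairs $(u,f)$, so most of them must be treated in groups. Divide the horizon into $O(\sqrt T)$ *blocks* of at most $B=\lceil\sqrt T\rceil$ consecutive periods.

An *offer* to $u$ is an upper bound on the cost of a known feasible plan for periods $u+1,\dots,T$ with $I_u=0$. It *covers* a switch for $(u,f)$ if it does not exceed the value of that switch. We keep the least offer to each $u$ and process the blocks from last to first. For the block $\alpha+1,\dots,\beta$ there are two steps.

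**Step 1.** For $u=\beta-1,\dots,\alpha$, offer to $u$ the best switch of each type for every $f$ with $u<f\le\beta$. Also offer $F(u+1)$ if $d_{u+1}=0$. Set $F(u)$ equal to the least offer received, and build $W_u$.

**Step 2.** Make offers to all $u<\alpha$ that cover their proper switches with $\alpha<f\le\beta$.

When $F(u)$ is set, all proper switches of $u$ have been covered. By Lemma 2, Proposition 3 and backward induction, its value is correct.

Step 2 is needed only for $\alpha\ge1$. It exploits the fact that the tracks cross a block in few groups, which we call *bundles*.

**Lemma 4** *Let $n$ be the number of points discarded from $W_{\alpha+1},\dots,W_\beta$. The interval $[0,c_\alpha)$ can be partitioned into at most $B+n+1$ half-open intervals, the bundles, each of which has the following properties.*

*(a) Under the rule, all stocks $I_\alpha$ in the bundle lead to the same full periods in the block. The stocks reached in period $t$ form a translate $[L_t,U_t)$ of the bundle, disjoint from the translates of the other bundles.*

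*(b) For $\alpha<t\le\beta$, no point of $W_t$ has $L_t+c_t<s<U_t+c_t$.*

*(c) For $\alpha<t\le\beta$, the points of $W_t$ with $L_t<s<U_t$ are exactly those that arise from the points of $W_\beta$ with $L_\beta<s<U_\beta$.*

**Proof** Start with the single interval $[0,c_\alpha)$. For $t=\alpha+1,\dots,\beta$, cut the current intervals at $d_t$ and apply $R_t$. Then cut them at $s-c_t$ for every point of $W_t$ with $s\ge c_t$. The intervals remain disjoint because $R_t$ is injective, so each cut adds at most one interval. Tracing the final intervals back to period $\alpha$ gives (a) and (b).

For (c), note that $R_t$ maps $(L_{t-1},U_{t-1})$ onto $(L_t,U_t)$. Both intervals lie in $(0,c_t)$, so no point in them is discarded, inserted or replaced when $W_{t-1}$ is built. $\square$

The *members* of a bundle are the tracks $u<\alpha$ for which it contains $a_u(\alpha)$.

### 3.2 Time complexity of the algorithm

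Fix a block with $k$ bundles. Assume for now that the bundles and their translates are known. Assume also that, for every $u<\alpha$, we know the stock, the cost and the last idle period of track $u$ at times $\alpha$ and $\beta$. The next three lemmas together implement Step 2. They concern only switches with $u<\alpha<f\le\beta$.

**Lemma 5** *The switches with $j\le\beta$, except those of type 3 with $i\le\alpha$, can be covered in $O((T+Bk)\log^2T)$ time.*

**Proof** Fix a bundle, a period $f$ and a type. By Lemma 4(a), the requirements of such a switch hold for all members or for none. The period $\tau$, the function $g$ and the number $\gamma=A_u(\beta)-A_u(\tau)$ are also common to all members. Call a point of $W_\tau$ *near* if $L_\tau<s<U_\tau$, and *far* otherwise.

All members have the same admissible far points, namely those with

$$s\le L_\tau\ \ \text{(type 1)},\qquad U_\tau\le s\le L_\tau+c_\tau\ \ \text{(type 2)},\qquad U_\tau\le s<c_i\ \ \text{(type 3)}.$$

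For type 2 this uses Lemma 4(b). One query therefore finds a far point that is best for every member. Since $a_u(\tau)-L_\tau=a_u(\beta)-L_\beta$, the value of this switch is $A_u(\beta)$ plus an affine function of $a_u(\beta)$. Over all $f$ and all types we obtain $O(B)$ affine functions. We evaluate their minimum for all members by Lemma 15(a).

By Lemma 4(c), the near points $(s,w)$ correspond to the points $(s',w')\in W_\beta$ with $L_\beta<s'<U_\beta$, where $s-L_\tau=s'-L_\beta$ and $w=w'+\gamma$. The value (2) becomes

$$A_u(\beta)+g(y)+w',\qquad y=s'-a_u(\beta).$$

Only $g$ now depends on $f$ and on the type. We apply Lemma 15(b) twice: for $y\le0$ with the functions $g$ of type 1, and for $y>0$ with those of types 2 and 3. In the second application $y<U_\beta-L_\beta\le c_\alpha$, so Lemma 2 shows that all results are offers.

Every track is a member of one bundle, and every point of $W_\beta$ lies in at most one interval $(L_\beta,U_\beta)$. Summing over the bundles gives the time bound. $\square$

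**Lemma 6** *The proper switches with $j>\beta$ can be covered in $O((T+Bk)\log^2T)$ time.*

**Proof** Such a switch has type 1 or 2, it has $\tau\ge\beta$, and its track is idle in $f,\dots,\beta$. By (3), its lot $x\le c_f$ satisfies

$$s+D_\tau-D_\beta=a_u(\beta)+x<2c_\beta,\qquad\text{value}=A_u(\beta)+P_f(x)+w. \tag{5}$$

For $t\ge\beta$ and $(s,w)\in W_t$, call $s+D_t-D_\beta$ the *shifted stock* of the point. Let $V$ consist of all pairs (shifted stock, cost) with shifted stock below $2c_\beta$, keeping the cheapest pair for each stock. A point of $V$ represents a plan after period $\beta$ that stays idle through period $t$ and then continues as $(s,w)$.

To list $V$ we may skip, for $t>\beta$, the points with $s<c_t-d_t$. Indeed, $W_{t-1}$ then has a point with the same shifted stock and no higher cost. Any other point is either discarded, or its shifted stock drops by $c_t\ge c_\beta$ in $W_{t-1}$. Shifted stocks are non-negative, so a point followed through the recursion is listed for at most two values $t>\beta$. Thus we list $O(T)$ points, from one stock interval of each $W_t$. By Lemma 14, $V$ is ready for queries after $O(T\log^2T)$ time.

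Now fix a bundle that is idle in period $\beta$. Let $\bar g$ be the minimum of the functions $P_f$ over all $f$ in the block such that the bundle is idle in $f,\dots,\beta$ and $q_f\ge q_\beta$. This includes $f=\beta$. For every member we compute

$$A_u(\beta)+\min\{w+\bar g(s-a_u(\beta)):\ (s,w)\in V,\ \ 0\le s-a_u(\beta)\le c_\beta\}. \tag{6}$$

This is an offer: as in Lemma 2, the lot is produced in period $f$ if it fits, and in period $\beta$ otherwise. It covers the switch in (5), because $q_f<q_\beta$ and $x\le c_f$ imply $P_\beta(x)\le P_f(x)$.

The points with $U_\beta\le s\le L_\beta+c_\beta$ are admissible in (6) for every member. Of these we keep only one minimizer of $w+q_fs$ for each $f$, found by a query. Every other point that is admissible for some member lies in $[L_\beta,U_\beta)$ or in $(L_\beta+c_\beta,U_\beta+c_\beta)$. We keep all points in these two intervals and apply Lemma 15(b) to the points kept. A point of $V$ lies in such an interval for at most two bundles, which gives the time bound. $\square$

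**Lemma 7** *The type 3 switches with $i\le\alpha$ can be covered in $O(T\log^2T)$ time.*

**Proof** Here $i$ is the last idle period of track $u$ up to $\alpha$, so it depends only on $u$. Let $e=a_u(\alpha)+c_i$. For a point of $W_\alpha$, let $\pi$ be the largest $q_t$ among the full periods it has passed since its insertion. We ignore points that have passed none. We compute

$$A_u(\alpha)+P_i(c_i)+\min\{w-\pi(e-s):\ (s,w)\in W_\alpha,\ \ 0\le e-s\le c_\alpha\}. \tag{7}$$

This is an offer. Adding a full lot in period $i$ to the track gives $I_\alpha=e$. We then follow the plan of $(s,w)$, with its full lot of unit cost $\pi$ reduced by $e-s$. Each point contributes an affine function of $e$ on an interval, so Lemma 15(a) evaluates (7) for all $u$ in the stated time.

Consider a switch of the stated kind, with point $(a_u(f)+y,\bar w)\in W_f$. The track is full in $\alpha+1,\dots,f$. Hence the numbers $a_u(t)+y$, $\alpha\le t\le f$, are non-decreasing and lie in $(0,c_i)$. They follow the rule with full periods only. Consequently $W_\alpha$ contains

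$$\big(a_u(\alpha)+y,\ \ \bar w+A_u(f)-A_u(\alpha)\big),$$

and this point has $\pi\ge q_f$ and $e-s=c_i-y\in(0,c_\alpha)$. So (7) covers the switch. $\square$

These lemmas lead to the main result.

**Theorem 8** *Every CLSP instance that satisfies (FL) can be solved in $O(T^{3/2}\log^2T)$ time.*

**Proof** We first supply the data assumed above. The stocks in the sets $W_t$ do not depend on the costs, so a preliminary pass with zero costs lists all discarded points in $O(T\log^3T)$ time. At most $T+1$ points are discarded. By Lemma 4, all blocks together therefore have $O(T)$ bundles, and these can be constructed in $O(TB\log T)$ time.

A forward pass over the blocks then gives the stock, cost and last idle period of every track at every block end. Tracks that start in the block are simulated in $O(B)$ time each. Older tracks are located in their bundles by binary search and updated in constant time.

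Step 1 makes $O(B^2)$ queries per block. If a track needs its first full period after $\beta$, this is found by binary search in the cumulative demands. Building all sets $W_t$ takes $O(T\log^3T)$ time. By Lemmas 5–7, the total time is

$$O\big((T^2/B+TB)\log^2T+T\log^3T\big)=O(T^{3/2}\log^2T).$$

With the least offer to $u$ we store the constant number of indices and quantities that describe it. These include the index $v>u$ of the set $W_v$ into which its point was first inserted. The proofs above then give the plan for periods $u+1,\dots,v$ in $O(v-u)$ time. Starting from $u=0$, we recover an optimal plan in $O(T)$ time. $\square$

## 4 An $O(T\log T)$ algorithm for non-speculative costs

### 4.1 The algorithm

In addition to (FL), assume that $q_1\ge\dots\ge q_T$. We may then charge an extra storage cost $G_t$ on the inventory of period $t$. Each $G_t$ is non-negative, non-decreasing, left-continuous and piecewise linear, with its pieces given in order. It may have jumps and may take the value $+\infty$, so fixed storage charges and storage limits are included. Let $N\ge T$ be the total number of pieces.

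With $q_{T+1}=q_T$, the cost of a plan equals, up to a constant,

$$\sum_{t=1}^T\big(K_t\delta(x_t)+H_t(I_t)\big),\qquad H_t(s)=(q_t-q_{t+1})s+G_t(s+r_t).$$

We use this form throughout the section. Each $H_t$ is non-decreasing and lower semicontinuous. We assume $H_t(0)<\infty$, since otherwise no plan has finite cost. The next lemma extends properties used by Bitran and Yanasse (1982) and Van den Heuvel and Wagelmans (2003).

**Lemma 9** *In the canonical plan, $I_{t-1}=0$ for every fractional period $t$, and $I_t<c_t$ for all $t$.*

**Proof** If $t$ is fractional and $I_{t-1}>0$, move a small amount to $t$ from the preceding production period. This adds no setup and increases no inventory, which contradicts the choice of the plan.

Suppose that a full period $i$ has $I_i\ge c_i$. The first later period that is not full has positive entering stock, so it is idle. Moving the lot of $i$ there does not increase the cost, by (FL) and the monotonicity of the $G_t$. This is again a contradiction. Finally, $I_t\le x_t<c_t$ in a fractional period, and $I_t\le I_{t-1}$ in an idle one. $\square$

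The algorithm keeps a list of points $(s,w)$ ordered by stock, initially $\{(0,0)\}$. For $t=T,\dots,1$ it performs four steps.

1. Delete the points with $s\ge c_t$ or $H_t(s)=\infty$. Add $H_t(s)$ to the cost of every other point.
2. While some point costs at least as much as its left neighbor, delete it.
3. Split the list into a *low* part with $s<c_t-d_t$ and a *high* part. Move the low points to $(s+d_t,w)$ and the high points to $(s+d_t-c_t,w+K_t)$. Put the high part first.
4. If the low part is not empty and its last point has cost $w$, insert $(0,w+K_t)$. If two points now have stock $0$, keep a cheapest one.

**Proposition 10** *After iteration $t=1$, the list has a point with stock $0$, and its cost is the optimal cost.*

**Proof** At the start of iteration $t$, every point $(s,w)$ represents a plan for periods $t+1,\dots,T$ with $I_t=s$ and cost at most $w$. Let $I_t^*$ be the inventory of the canonical plan and $w_t^*$ its cost after period $t$. We show by induction that the list has a point with stock $I_t^*$ and cost at most $w_t^*$.

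By Lemma 9, this point survives step 1. Suppose that step 2 deletes it because of a neighbor $(s',w')$. Remove from the canonical plan the last $I_t^*-s'>0$ units produced up to period $t$, and continue with the plan of $(s',w')$. The result is feasible, costs no more and is lexicographically smaller. This is impossible.

If period $t$ is full, the point is high. If it is idle, the point is low, because $I_t^*+d_t=I_{t-1}^*<c_t$. In both cases step 3 gives the required point for $t-1$. If $t$ is fractional, then $I_{t-1}^*=0$ and $I_t^*+d_t<c_t$. Step 4 then gives the required point, since the last low point is the cheapest one. $\square$

### 4.2 Time complexity of the algorithm

We never update the points one by one. Balanced trees with deferred updates and dominance thresholds are used in a similar way by Papadopoulos (2026b), for a quantity discount model without setup costs.

**Theorem 11** *If (FL) holds and unit costs are non-speculative, the CLSP can be solved in $O(T\log T)$ time. With the storage costs $G_t$ above, it can be solved in $O(N\log T)$ time.*

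**Proof** Store the list in the leaves of a balanced search tree. For neighbors $(s,w)$ and $(s',w')$ with $s<s'$, consider the ratio $(w-w')/(s'-s)$. Each node holds the first point, the last point and the least ratio of its subtree. These data follow from those of its children in constant time.

The maps $(s,w)\mapsto(s+\sigma,\;w+\lambda s+\mu)$ are closed under composition, and such a map lowers every ratio by $\lambda$. It can therefore be applied to a subtree in constant time, by updating its root and leaving the map pending there. Splitting and joining take $O(\log T)$ time.

Step 1 takes $O(\log T)$ time per piece of $H_t$, and steps 3 and 4 take $O(\log T)$ time. Step 2 continues exactly as long as the least ratio at the root is non-positive. A point to be deleted is then found and removed in $O(\log T)$ time. At most $T+1$ points are ever created, so the total time is $O(N\log T)$. Without extra storage costs, $N=T$.

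To recover the plan, label each point with the iteration that created it, and record in step 4 the label of the low point used. Between two such iterations the plan is determined by step 3. $\square$

## 5 A C/C/Z/C problem that requires $\Omega(T\log T)$ time

Without capacities, non-speculative instances can be solved in linear time (Wagelmans et al. (1992)). We show that a capacity rules this out for algebraic computation trees, which apply arithmetic operations and comparisons to real inputs. We use the theorem of Ben-Or (1983): a tree that decides membership in a subset of $\mathbb R^n$ with $\kappa$ connected components has depth $\Omega(\log\kappa)-O(n)$.

Let $T=4n$, $c_t=h_t=1$, $p_t=0$ and $K_t=T$. Define $z_0=0$ and $z_{k+1}=z_k+2/(3n+k)$ for $0\le k<n$. Then $z_n<1$, and every gap exceeds $1/(2n)$. For $\omega\in(0,1)^n$ let $b_0=0$ and

$$(b_1,\dots,b_T)=(\underbrace{z_n,\dots,z_n}_{2n},\ \omega_1,\dots,\omega_n,\ z_1,\dots,z_n).$$

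Let $M_t$ be the number of periods $i\le t$ with $b_i>b_{i-1}$. We define the demands by $D_t=M_t-b_t$, so that $0\le d_t<1$. The *gain* of a plan is $TM_T+\sum_tb_t$ minus its cost, and $\Gamma(\omega)$ denotes the maximum gain.

By the choice of the gaps, the number

$$Z=(3n+k)z_k+\sum_{l=k+1}^nz_l-2(k-1)$$

is the same for $k=1,\dots,n$. For a permutation $\sigma$ of $1,\dots,n$, let $Q_\sigma$ be the open box given by $z_{\sigma(i)-1}<\omega_i<z_{\sigma(i)}$. It contains the vector $\omega^\sigma$ with $\omega^\sigma_i=z_{\sigma(i)}-1/(2n+i)$.

**Lemma 12** *If $\omega\in Q_\sigma$, then $\Gamma(\omega)\ge Z-(2n+i)(z_{\sigma(i)}-\omega_i)$ for every $i$. Moreover, $\Gamma(\omega^\sigma)=Z-1$.*

**Proof** For a sequence $e_1,\dots,e_T$ let $\Phi(e)=\sum_t(e_t-[e_t>b_t])$, where brackets denote an indicator.

Fix $i$ and let $k=\sigma(i)$. Define $e_0=0$ and

$$e_t=\begin{cases}\omega_i&1\le t\le2n+i,\\ z_k&2n+i<t\le3n+k,\\ b_t&t>3n+k.\end{cases}$$

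Put $Y_t=M_t+[e_t>b_t]$ and let cumulative production be $Y_t-e_t$. Then $I_t=b_t-e_t+[e_t>b_t]\in[0,1)$ and $I_T=0$.

If $e_t=e_{t-1}$, then $x_t=Y_t-Y_{t-1}=I_t-I_{t-1}+d_t$ is an integer in $(-1,2)$. If $e_t>e_{t-1}$, then $e_{t-1}=b_{t-1}$, and $b_t$ is not strictly between $e_{t-1}$ and $e_t$. In that case $I_{t-1}=0$ and $Y_t-Y_{t-1}=1$, so $0\le x_t\le1$. The plan is thus feasible and has at most $M_T$ setups. Exactly $2(k-1)$ periods have $e_t>b_t$, so its gain is at least

$$\Phi(e)=Z-(2n+i)(z_k-\omega_i).$$

This proves the first claim, and it gives $\Gamma(\omega^\sigma)\ge Z-1$.

Now take an optimal plan for $\omega=\omega^\sigma$. The plan above costs less than $T(M_T+1)$, and $D_T>M_T-1$. Hence the optimal plan has exactly $M_T$ setups. Let $e_t$ be the total unused capacity of its production periods up to $t$. This sequence is non-negative and non-decreasing, and $e_T=z_n$. Since $I_t\ge0$ and $I_t-(b_t-e_t)$ is an integer, $I_t\ge b_t-e_t+[e_t>b_t]$. So the gain is at most $\Phi(e)$.

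Let $k\ge1$ be the least index with $e_{3n+k}\le z_k$. Then $e_t\le z_k$ for $t\le3n+k$, the indicator equals one in periods $3n+1,\dots,3n+k-1$, and every term of $\Phi(e)$ with $t>3n+k$ is at most $b_t$. If $e_{2n+i}>\omega_i$ for all $i$ with $\sigma(i)\le k$, then $k$ further indicators equal one, and $\Phi(e)\le Z-1$.

Otherwise choose $i$ with $e_{2n+i}\le\omega_i$ such that $m=\sigma(i)$ is minimal. Then $m\le k$. Moreover, $m-1$ further indicators equal one, and $e_t\le\omega_i$ for $t\le2n+i$. Hence

$$\begin{aligned}\Phi(e)&\le Z+(k-m)-(2n+i)(z_k-\omega_i)\\&=Z-1+(k-m)-(2n+i)(z_k-z_m)\\&\le Z-1,\end{aligned}$$

because every gap exceeds $1/(2n)$. $\square$

**Theorem 13** *Every algebraic computation tree that computes the optimal cost of all $T$-period C/C/Z/C instances has depth $\Omega(T\log T)$.*

**Proof** We may assume $T=4n$, since periods with zero demand can be appended. All vectors $\omega^\sigma$ have the same coordinate sum. Let $S$ be the set of $\omega\in(0,1)^n$ with this sum and with $\Gamma(\omega)=Z-1$. By Lemma 12 it contains every $\omega^\sigma$.

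Any other vector in $Q_\sigma$ with the same sum has $\omega_i>\omega_i^\sigma$ for some $i$, and hence $\Gamma(\omega)>Z-1$. So $S$ has at least $n!$ isolated points. A tree for the optimal cost decides membership in $S$ with $O(n)$ additional steps. The result follows from Ben-Or's theorem. $\square$

## 6 Conclusion

With non-decreasing capacities, the CLSP can be solved in $O(T^{3/2}\log^2T)$ time as soon as full lots can be postponed at no extra cost. Neither setup costs nor production costs have to be monotone. If unit costs are also non-speculative, and in particular for NI/G/NI/ND, the complexity in the algebraic computation tree model is $\Theta(T\log T)$. The lower bound does not apply to algorithms that use rounding or the bits of integer data. It remains open whether the whole class (FL) can be solved in nearly linear time.

## A Lemmas and propositions

The first lemma is a simple variant of the convex hull tree of Overmars and Van Leeuwen (1981). Old versions are preserved by path copying (see Driscoll et al. (1989)).

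**Lemma 14** *Given $F(t-1)$, the set $W_{t-1}$ can be built from $W_t$ in $O(\log^3T)$ time, preserving all sets built before. In each set a query takes $O(\log^2T)$ time, and the $n$ points in a stock interval can be listed, with their values $\pi$, in $O(n+\log T)$ time. Any $O(T)$ points with distinct stocks can be prepared for queries and listing in $O(T\log^2T)$ time.*

**Proof** Store the points by stock in the leaves of a balanced binary tree. Translations and updates $\pi\leftarrow\max\{\pi,q_t\}$ are left pending at the roots of subtrees. Building $W_{t-1}$ requires a constant number of splits, joins and such updates. We copy nodes instead of changing them, which creates $O(\log T)$ nodes.

For an inner node, subtract the minimum of $w+qs$ over its right subtree from the minimum over its left subtree. This is a continuous piecewise linear function of $q$ with negative slopes. We store its unique zero $\theta$, which is invariant under translation of the subtree. A minimizer for a given $q$ is found in $O(\log T)$ time by descending to the left if $q\ge\theta$, and to the right otherwise. A stock interval consists of $O(\log T)$ subtrees, which gives the bounds for queries and listing.

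The values $\theta$ of new nodes are computed from the bottom up. For any $\theta'$ we can decide whether $\theta\ge\theta'$ in $O(\log T)$ time, by evaluating both minima at $\theta'$. We can therefore carry out the descent for the unknown value $q=\theta$ in both children in $O(\log^2T)$ time. The two leaves reached determine $\theta$. This gives both construction bounds. $\square$

A matrix $M$ is *Monge* if $M_{ij}+M_{i'j'}\le M_{ij'}+M_{i'j}$ for $i<i'$ and $j<j'$. All row minima of an $m\times n$ Monge matrix can be found with $O(m+n)$ operations and entry evaluations (Aggarwal et al. (1987)). Aggarwal and Park (1993) applied such matrix searching to lot-sizing. Papadopoulos (2026a) uses it to join forward and backward states when the cost breakpoints are constant over time.

**Lemma 15** *Let $m$ numbers $a$ be given, and let $m,n,k=O(T)$.*

*(a) The minimum of $n$ affine functions, each defined on its own interval, can be evaluated at all these numbers in $O((m+n)\log^2T)$ time.*

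*(b) Let $n$ points $(s,w)$ and an interval $J$ be given, and let $g$ be the minimum of $k$ affine functions. Then all values $\min\{w+g(s-a):s-a\in J\}$ can be computed in $O((m+n+k)\log^2T)$ time.*

**Proof** (a) Build a balanced tree on the sorted numbers. Assign each function to the $O(\log T)$ subtrees that make up its interval. At each node, sort the assigned functions by slope, construct their lower envelope and evaluate it at the numbers below the node. Each function and each number occurs at $O(\log T)$ nodes and costs $O(\log T)$ time at each.

(b) Construct the lower envelope $g$, so that one evaluation takes $O(\log T)$ time. Build a balanced tree on the points, sorted by stock. Assign each $a$ to the $O(\log T)$ subtrees that make up the range $s-a\in J$. At each node consider the matrix with entries $w+g(s-a)$. Its rows are the assigned numbers in increasing order, and its columns are the points below the node in decreasing order of $s$. It is Monge because $g$ is concave. These matrices have $O((m+n)\log T)$ rows and columns in total, which gives the bound. $\square$

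**Proposition 16** *For every fixed $\varepsilon>0$, the CLSP is NP-hard on instances with non-decreasing capacities, $p=h=0$ and $K_j\le(1+\varepsilon)K_i$ for all $i<j$.*

**Proof** Take a subset sum instance with positive integers $a_1\le\dots\le a_n$ and target $b\le A=\sum_ia_i$. Choose an integer $M>\max\{A,A/\varepsilon\}$ of polynomial size, and let $T=2n$. Put $c_t=K_t=M$ for $t\le n$ and $c_t=K_t=M+a_{t-n}$ for $t>n$. The only positive demand is $d_T=nM+b$.

A plan costs the total capacity of its production periods. So the optimal cost equals $d_T$ if and only if some set of periods has total capacity exactly $nM+b$. Since $A<M$, such a set has $n$ elements. It exists if and only if some subset of the $a_i$ has sum $b$. $\square$
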